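\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}

\begin{document}
\small

\title{\bf Local $L_1$ structure of random polytope spaces\\ and a linear low $M^*$-estimate}
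\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
Let $X_{N,n}$ be the normed space whose unit ball is the absolute convex hull of $N=\gamma n\gr n$ independent standard Gaussian vectors in $\R^n$, and fix $\eps\in(0,1/2]$.
We prove that, with high probability, \emph{every} subspace of dimension $k\ls(1-\eps)n$ embeds into $L_1$ with distortion at most $C\eps^{-4}(1+\ln k/\ln(e\gamma))^{1/2}$.
For $N=n^2$ this bound depends only on $\eps$, although the whole space requires distortion at least $c\sqrt{n/\ln n}$.
For isotropic log-concave vertices, every such subspace lifts linearly to $\ell_1^N$ with norm at most $(2\gamma)^{C/\eps}\sqrt{\ln(ek)}$, and for fixed $\gamma\gr2$ the order in $k$ is optimal.
Both results come from a strengthening of the low $M^*$-estimate. If $B\subset\R^N$ is a symmetric convex body of Gaussian width $w(B)$ and $A$ is an $n\times N$ Gaussian matrix, then with high probability, for every subspace $Y\subset\R^n$ of dimension at most $(1-\eps)n$, one linear map recovers all $x\in B\cap A^{-1}Y$ from $Ax$ with Euclidean error at most $C\eps^{-4}w(B)/\sqrt n$.
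A further consequence is an extension theorem, with arbitrary range, for operators of rank at most $(1-\eps)n$ on a random $n$-dimensional subspace of a normed space.
\end{abstract}

\section{Introduction}

Let $N\gr n$ and let $X_1,\dots,X_N$ be an independent sample from an isotropic log-concave measure $\mu$ on $\R^n$.
Denote by $X_{N,n}^\mu$ the space $\R^n$ normed by the polytope $P_{N,n}^\mu=\conv\{\pm X_j:j\ls N\}$.
We put $\gamma=N/n$, and we omit $\mu$ when it is the standard Gaussian measure.
The matrix $A$ with columns $X_j$ is a quotient map from $\ell_1^N$ onto $X_{N,n}^\mu$.

Since the work of Gluskin \cite{Gl81} and Szarek \cite{Sz83}, these spaces have been the standard examples of normed spaces without structure.
Much less is known about their subspaces.
Huang and Tikhomirov \cite{HT26} showed that the Gaussian spaces have finite cotype, uniformly in $n$, when $\gamma$ stays in a compact subset of $(1,\infty)$.
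Hmadi \cite{Hm26} treated log-concave measures and all sufficiently large $\gamma$.
Both papers proceed by showing that no subspace is close to $\ell_\infty^k$.
Huang and Tikhomirov present their theorem as a step towards a characterization of the local geometry of $P_{N,n}$, and they remark that it would be immediate from an embedding into a space known to have finite cotype.

Here we describe the subspaces of proportional codimension.
Up to the square root of a logarithm, all of them are subspaces of $L_1$.
The whole space, on the other hand, is nearly as far from the subspaces of $L_1$ as an $n$-dimensional space can be.

\subsection{Main results}

For a finite-dimensional normed space $E$, let $c_1(E)$ be the infimum of $\BM(E,F)$ over subspaces $F$ of $L_1$.
John's theorem gives $c_1(E)\ls\sqrt{\dim E}$.
Throughout the paper $\eps\in(0,1/2]$, and $c,C,\gamma_0$ are positive absolute constants.

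\begin{theorem}\label{thm:gauss}
Let $N=\gamma n\gr n$.
\begin{itemize}
\item[\rm(a)] With probability at least $1-Cn\exp(-c\eps^2n)$, every subspace $E$ of $X_{N,n}$ of dimension $1\ls k\ls(1-\eps)n$ satisfies
$$c_1(E)\ls C\eps^{-4}\Big(1+\frac{\ln k}{\ln(e\gamma)}\Big)^{1/2}.$$
\item[\rm(b)] If $\gamma\gr\gamma_0$, then with probability at least $1-C\exp(-cn)$ we have $c_1(X_{N,n})\gr c\sqrt{n/\ln(e\gamma)}$, and for each $1\ls k\ls n$ some $k$-dimensional subspace $E$ satisfies
$$c_1(E)\gr c\Big(1+\frac{\ln k}{\ln(e\gamma)}\Big)^{1/4}.$$
\end{itemize}
\end{theorem}

For $\gamma\gr\gamma_0$ and $k\ls(1-\eps)n$ it follows that the $k$-dimensional subspaces embed uniformly into $L_1$ exactly when $k$ is bounded by a fixed power of $\gamma$.
We do not determine the correct exponent between $1/4$ and $1/2$.
For polytopes with $n^2$ pairs of vertices the logarithm disappears.

\begin{corollary}\label{cor:zonoid}
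Let $n\gr\gamma_0$ and $N=n^2$. With probability at least $1-Cn\exp(-c\eps^2n)$,
$$c_1(E)\ls C\eps^{-4}\quad\hbox{whenever }E\subset X_{N,n},\ \dim E\ls(1-\eps)n,\qquad\hbox{while}\qquad c_1(X_{N,n})\gr c\sqrt{n/\ln n}.$$
With the same probability, every subspace of $L_1$ of dimension at most $cn/\ln^2n$ is $2$-isomorphic to a subspace of $X_{N,n}$.
\end{corollary}

In dimensions up to $cn/\ln^2n$ the spaces $X_{n^2,n}$ and $L_1$ therefore have the same subspaces, up to an absolute constant.
In dual terms, all projections of $P_{n^2,n}^\circ$ of rank at most $(1-\eps)n$ are within distance $C\eps^{-4}$ of zonoids, whereas the body itself is at distance at least $c\sqrt{n/\ln n}$ from every zonoid.
Weil \cite{We82} and Neyman \cite{Ne84} showed that isometric embeddability into $L_1$ is not determined by proper subspaces.
The corollary shows that, for subspaces of proportional dimension, the isomorphic problem has a gap within a factor $\sqrt{\ln n}$ of the largest possible one.

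For bounded $\gamma$ the embedding can be realized by choosing coefficients linearly, and this holds for every log-concave law.
A \emph{lifting} of $E\subset X_{N,n}^\mu$ is a linear map $L:E\to\ell_1^N$ with $ALy=y$ for all $y\in E$.
Since $\|y\|\ls\|Ly\|_1$, a lifting is an embedding of distortion at most $\|L\|$.

\begin{theorem}\label{thm:lift}
Let $\mu$ be an isotropic log-concave measure on $\R^n$ and let $N=\gamma n\gr n$.
With probability at least $1-C\exp(-c\sqrt n)$, every subspace $E$ of $X_{N,n}^\mu$ of dimension $1\ls k\ls(1-\eps)n$ has a lifting with
$$\|L\|\ls(2\gamma)^{C/\eps}\sqrt{\ln(ek)}.$$
If $\gamma\gr2$, then with the same probability there is, for each $1\ls k\ls n$, a $k$-dimensional subspace all of whose liftings have norm at least $(2\gamma)^{-C}\sqrt{\ln(ek)}$.
\end{theorem}

These theorems are derived from a statement about arbitrary convex bodies.
For a symmetric convex body $B\subset\R^N$, a linear map $A:\R^N\to\R^n$ and a subspace $Y\subset\R^n$, define
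$$\err(A,B,Y):=\min_{L}\ \max\{\|x-LAx\|_2:\ x\in B,\ Ax\in Y\},$$
where $L$ runs over the linear maps $Y\to\R^N$.
Let $w(B)=\Exp\max_{x\in B}\langle x,g\rangle$, where $g$ is a standard Gaussian vector.

\begin{theorem}[Linear low $M^*$-estimate]\label{thm:main}
Let $B\subset\R^N$ be a symmetric convex body, let $N=\gamma n\gr n$, and let $A$ be a random $n\times N$ matrix. The inequality
$$\err(A,B,Y)\ls\Lambda\,\frac{w(B)}{\sqrt n}$$
holds simultaneously for all subspaces $Y\subset\R^n$ with $\dim Y\ls(1-\eps)n$ in the following two cases.
\begin{itemize}
\item[\rm(a)] $A$ is a standard Gaussian matrix and $\Lambda=C\eps^{-4}$. The probability is at least $1-C\exp(-c\eps^2n)$.
\item[\rm(b)] $A$ has independent isotropic log-concave columns and $\Lambda=(2\gamma)^{C/\eps}$. The probability is at least $1-C\exp(-c\sqrt n)$.
\end{itemize}
\end{theorem}

For $Y=\{0\}$ the left side is the radius of $B\cap\Ker A$, and (a) is the low $M^*$-estimate of Milman, Pajor and Tomczak-Jaegermann, and Gordon \cite{Mi85,PT86,Go88}.
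Recent work on that radius can be found in \cite{GLTV26,Br26}.
The classical estimate also handles each fixed $Y$.
The content of Theorem~\ref{thm:main} is that $Y$ may be chosen after $A$.
The statement is false for $Y=\R^n$ and $B=B_1^N$, by Theorem~\ref{thm:gauss}(b) and Lemma~\ref{lem:lift}.
Its dual form is the following.

\begin{corollary}\label{cor:ext}
Let $Z=(\R^N,\|\cdot\|)$ with $\|\cdot\|\gr\|\cdot\|_2$, and let $M(Z)$ be the average of $\|\cdot\|$ on $S^{N-1}$.
Let $E$ be a Haar distributed $n$-dimensional subspace of $Z$.
With probability at least $1-C\exp(-c\eps^2n)$, every operator $T$ of rank at most $(1-\eps)n$ from $E$ into any Banach space $W$ has an extension $\widetilde T:Z\to W$ with
$$\|\widetilde T\|\ls C\eps^{-4}\sqrt{N/n}\,M(Z)\,\|T\|.$$
\end{corollary}

After rescaling, $M(Z)\ls C\sqrt{\min\{q,\ln(eN)\}}$ for $Z=\ell_q^N$, $2\ls q\ls\infty$, and $M(Z)\ls C$ for square matrices with the operator norm.
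In contrast with Maurey's extension theorem \cite{Ma74}, no assumption is made on the range.

We now relate these statements to earlier results.
For $k\ls n/2$, Theorem~\ref{thm:lift} gives $\BM(E,\ell_\infty^k)\gr(2\gamma)^{-C}\sqrt{k/\ln(ek)}$, where \cite{HT26,Hm26} obtain a small power of $k$.
We do not regard this as the point of the paper: for bounded $\gamma$, cotype $2$ already follows from the Kashin property of $\Ker A$ and the theorem of Kisliakov and Pisier \cite{Ki76,Pi78} on quotients of $L_1$ by reflexive subspaces.
Cotype does not yield an embedding into $L_1$, as the whole space shows.
The lower bound for $c_1(X_{N,n})$ is essentially due to Figiel and Johnson \cite{FJ80}, and we include its short proof for completeness.
Mankiewicz and Szarek \cite{MS94} found particular well-complemented classical subspaces of these spaces, whereas our results concern all subspaces.

The closest analogue that we know is Bourgain's theorem \cite{Bo84} that an operator of rank $k$ on the disc algebra extends to $C(\mathbb T)$ with a logarithmic loss.
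An embedding into $L_1$ of one specific quotient, by the Rademacher span, was obtained by Nasseri \cite{Na26}.
An extension theorem for operators from random subspaces of $L_1^n$ into prescribed subspaces of $L_\infty^m$ appears in \cite[Theorem~6.1]{West26}.

\subsection{Elements of the proof}

A minimax argument and a determinantal identity reduce Theorem~\ref{thm:main} to a statement about $M\approx(1-\eps/2)n$ points of $B$.
If $F$ is the matrix having these points as columns, we must bound the Hilbert--Schmidt norm of $F$ on $\Ker AF$ by a multiple of $w(B)$.
The points depend on $A$.
A net for all matrices $F$ has exponentially many elements in $MN$, while the probability that $\Ker A$ is close to a given $d$-dimensional subspace is only exponentially small in $nd$.
We therefore need a description of the first $d$ singular directions that uses $O(Nd)$ bits, for all $d$ at once.

The description comes from online learning.
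We run a procedure that tries to learn the columns of $F$ and receives $O(N)$ bits at each step.
At step $j$ it proposes a subspace $V_j$ of dimension at most $M$ and a body $T_j$ of Gaussian width at most one.
A potential function bounds the total error of these proposals by the width of $B$.
A union bound over the possible runs shows that at least half of the proposals fail to capture the prescribed vectors of $\Ker A$.
Comparing the two facts gives the Hilbert--Schmidt estimate without a logarithmic loss.

Several ingredients are borrowed.
The potential is the Gaussian smoothing behind the perturbed leader method \cite{Ha57,ALST14}, and the use of a learner as a compression scheme is familiar from \cite{FW95}.
The determinantal identity is that of volume sampling \cite{DRVW06,DW18}.
The dependence on $N$ in the Gaussian case is removed by an independent second sample, as in \cite{VC71}.

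Section~2 contains the notation and the results that we quote.
The event $\Omega$ is defined in Section~3, and the deterministic argument on it is given in Section~4.
Section~5 treats Gaussian matrices with arbitrarily many columns, and Section~6 contains the proofs of the results on polytopes.

\section{Background}

\subsection{Notation and definitions}

We write $[N]=\{1,\dots,N\}$, and $x_J$ is the vector obtained from $x\in\R^N$ by setting the coordinates outside $J$ equal to zero.
The gauge and the support function of a symmetric convex body $B$ are $\|\cdot\|_B$ and $h_B$.
For a compact set $D$ put $w(D)=\Exp\max_{x\in D}\langle x,g\rangle$ and $\rad(D)=\max_{x\in D}\|x\|_2$.
Orthogonal projections do not increase $w$, and $\rad(D)\ls\sqrt{\pi/2}\,w(D)$ if $D=-D$.
The values of $c,C$ may vary between occurrences.

\subsection{Gaussian and log-concave estimates}

The following facts are classical; see \cite{Go88,AGM15}.

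\begin{theorem}\label{thm:gaussfacts}
Let $G$ be a standard Gaussian $n\times N$ matrix, let $D\subset\R^N$ be compact and non-empty, and let $t>0$.
\begin{itemize}
\item[\rm(a)] {\rm(Gordon)} If $D\subset S^{N-1}$, then $\Prob\{\min_{x\in D}\|Gx\|_2\ls\sqrt n-1-w(D)-t\}\ls e^{-t^2/2}$.
\item[\rm(b)] {\rm(Chevet)} $\Exp\max_{x\in D}\|Gx\|_2\ls w(D)+\sqrt n\rad(D)$.
\item[\rm(c)] {\rm(Sudakov)} $D$ is covered by $\exp(Cw(D)^2/t^2)$ Euclidean balls of radius $t$.
\item[\rm(d)] If $\Prob\{G\in\mathcal G\}\gr1/2$, the Hilbert--Schmidt distance from $G$ to $\mathcal G$ is at least $t$ with probability at most $e^{-t^2/2}$. If $f$ is $1$-Lipschitz for this distance, then $\Prob\{f(G)\gr\Exp f(G)+t\}\ls e^{-t^2/2}$.
\end{itemize}
\end{theorem}

For log-concave matrices we need an upper bound for the norm and a small ball estimate.
The latter is a consequence of the slicing theorem, which says that an isotropic log-concave density on $\R^m$ is bounded by $C^m$.

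\begin{theorem}\label{thm:lcfacts}
{\rm(a) \cite{ALPT11}.} If $A$ is an $n\times N$ matrix with independent isotropic log-concave columns and $N\gr n$, then $\|A\|\ls C_0\sqrt N$ with probability at least $1-C\exp(-c\sqrt n)$, where $C_0$ is absolute.

{\rm(b) \cite{KL25}.} If $\xi$ is an isotropic log-concave vector in $\R^m$, then $\Prob\{\|\xi\|_2\ls t\sqrt m\}\ls(Ct)^m$ for all $t>0$.
\end{theorem}

The next three properties of Gaussian polytopes are used only in Section~6.
The first is due to Gluskin \cite{Gl88} (see also \cite{GKKMR}), the second is the Gaussian form of Dvoretzky's theorem for $\ell_1^N$ \cite{AGM15}, and the third follows from \cite{BF88,Gl88} and the bound $\max_j\|X_j\|_2\ls C\sqrt n$.

\begin{theorem}\label{thm:polyfacts}
If $\gamma\gr\gamma_0$, then with probability at least $1-C\exp(-cn)$ the Gaussian polytope $P=P_{N,n}$ satisfies:
\begin{itemize}
\item[\rm(a)] $P\supset c\sqrt{\ln(e\gamma)}\,B_2^n$;
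\item[\rm(b)] $\|A^\top\theta\|_1\gr cN\|\theta\|_2$ for all $\theta\in\R^n$, or equivalently $A(B_\infty^N)\supset cNB_2^n$;
\item[\rm(c)] $|P|^{1/n}\ls C\sqrt{\ln(e\gamma)}\,|B_2^n|^{1/n}$, provided that $N\ls e^n$.
\end{itemize}
\end{theorem}

We also record the standard estimate
\begin{equation}\label{eq:width}
w(B_1^N\cap\rho B_2^N)\ls C\sqrt{\ln(e+N\rho^2)},\qquad\rho>0.
\end{equation}
Indeed, for every $t>0$ the support function of this body at $g$ is at most $t+\rho\|((|g_j|-t)_+)_j\|_2$, whose mean is at most $t+\rho\sqrt{2N}e^{-t^2/4}$. Take $t^2=2\ln(e+N\rho^2)$.

\subsection{Banach-space preliminaries}

For $\rho>0$ define a norm on $\R^N$ by
$$\|z\|_{[\rho]}:=\min\{\|x\|_1+\rho^{-1}\|z-x\|_2:\ x\in\R^N\}.$$

\begin{lemma}\label{lem:Kfunc}
$c_1(\R^N,\|\cdot\|_{[\rho]})\ls C$ for all $N$ and $\rho$.
\end{lemma}

\begin{proof}
If $\rho\gr1$ the norm is Euclidean.
Otherwise, let $\xi_j$ be independent symmetric variables with values in $\{0,\pm1\}$ and $\Prob\{\xi_j\neq0\}=\rho^2$.
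By \cite{JS89}, the $L_1$-norm of a sum of independent symmetric variables is equivalent, with absolute constants, to the norm of their disjoint sum in $(L_1+L_2)(0,\infty)$.
For $\sum_jz_j\xi_j$ the latter norm equals $\rho^2\|z\|_{[\rho]}$.
\end{proof}

The next lemma connects the quantity $\err$ with liftings.

\begin{lemma}\label{lem:lift}
Suppose that $A:\R^N\to\R^n$ is onto and that $B\supset rB_2^N$.
For every subspace $Y\subset\R^n$ there is a linear map $L:Y\to\R^N$ with $ALy=y$ and $\|Ly\|_B\ls(1+\err(A,B,Y)/r)\|y\|_{A(B)}$.
\end{lemma}

\begin{proof}
Let $L_0$ attain the minimum in the definition of $\err$, let $A^+$ be the Moore--Penrose inverse, and put $Ly=A^+y+\Proj_{\Ker A}L_0y$.
Then $ALy=y$, and $x-LAx=\Proj_{\Ker A}(x-L_0Ax)$ for $x\in A^{-1}Y$.
Apply this to a vector $x$ with $Ax=y$ and $\|x\|_B=\|y\|_{A(B)}$.
\end{proof}

Finally, the quantity $\int\|x-LAx\|_2^2\,d\nu(x)$ is convex and continuous in $L$, and affine and weakly continuous in $\nu$.
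The probability measures $\nu$ on $B\cap A^{-1}Y$ form a compact convex set, so the minimax theorem gives
\begin{equation}\label{eq:minimax}
\err(A,B,Y)^2=\max_\nu\ \min_L\int\|x-LAx\|_2^2\,d\nu(x).
\end{equation}

\section{The high-probability event}

In Sections~3 and~4 the body $B\subset\R^N$ is fixed, $N=\gamma n\gr n$, and
$$w:=w(B),\qquad M:=\lfloor(1-\eps/2)n\rfloor.$$
We assume that $\eps\sqrt n\gr48$ in the Gaussian case and that $\eps n\gr4$ in the log-concave case.
A pair $(V,T)$ is called \emph{admissible} if $V\subset\R^N$ is a subspace with $\dim V\ls M$ and $T\subset\R^N$ is a symmetric convex body with $w(T)\ls1$.

\subsection{A tree of approximations}

Let $\mathcal Q$ be the set of vectors $b\in\R^M$ with positive integer coordinates and $\|b\|_2^2\ls4M$.
For such a vector put $Q(b)=\prod_{m\ls M}[-b_m,b_m]$.
Since $\sum_mb_m\ls2M$, we have $|\mathcal Q|\ls\binom{2M}M\ls4^M$.

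The following lemma contains the learning procedure and does not involve the matrix $A$.

\begin{lemma}\label{lem:tree}
There are families $\mathcal N_1,\mathcal N_2,\dots$, depending only on $B$ and $M$, where $\mathcal N_i$ consists of at most $80^{Ni}$ sequences of $i$ admissible pairs, with the following property.
Let $F:\R^M\to\R^N$ have columns $f_1,\dots,f_M\in B$, let $b^1,\dots,b^r\in\mathcal Q$, and let $a_1,\dots,a_r\in\{1/N,2/N,\dots,1\}$.
Then there are admissible pairs $(V_j,T_j)$ and numbers $\lambda_j\gr0$, $j\ls r$, such that $((V_j,T_j))_{j\ls i}\in\mathcal N_i$ for every $i\ls r$, and
\begin{equation}\label{eq:tree}
F(Q(b^j))\subset V_j+\lambda_jT_j\quad(j\ls r),\qquad\sum_{j\ls r}a_j\lambda_j\ls4Mw\Big(1+4\sum_{j\ls r}a_j^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $u(s)=\Exp h_B(s+g)$.
This function is smooth and convex, $u(0)=w$, and $u\gr h_B$ by Jensen's inequality.
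For $t\gr0$,
\begin{equation}\label{eq:heat}
\Exp u(s+tg)=\Exp h_B\big(s+\sqrt{1+t^2}\,g\big)\ls u(s)+\big(\sqrt{1+t^2}-1\big)w\ls u(s)+\tfrac12t^2w.
\end{equation}

\emph{The families.}
A state is a tuple $S=(S_1,\dots,S_M)$ of vectors in $\R^N$.
Given a state $S$, a number $a\in\{1/N,\dots,1\}$ and a vector $b\in\mathcal Q$, define
$$z_m=\nabla u(S_m),\qquad V=\spn\{z_1,\dots,z_M\},$$
$$\Delta(\xi)=\sum_{m\ls M}\big(u(S_m+ab_m\xi)+u(S_m-ab_m\xi)-2u(S_m)\big),\qquad\beta=4a^2Mw.$$
The function $\Delta$ is convex, even and non-negative, it vanishes at $0$, and it tends to infinity at infinity.
Hence $K=\{\Delta\ls\beta\}$ is a symmetric convex body, and convexity gives $\|\xi\|_K\ls1+\Delta(\xi)/\beta$.
By \eqref{eq:heat} we have $\Exp\Delta(g)\ls\beta$, so that $\Exp\|g\|_K\ls2$.
Thus $(V,T)$ is admissible for $T=\frac12K^\circ$.

Fix a $1/2$-net $\mathcal X$ of $K$ in the norm $\|\cdot\|_K$ with $|\mathcal X|\ls5^N$. Then
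\begin{equation}\label{eq:net}
\max_{\xi\in\mathcal X}\langle\xi,y\rangle\gr\tfrac12h_K(y)=\tfrac14\|y\|_T,\qquad y\in\R^N.
\end{equation}
A \emph{step} from $S$ consists of a choice of $a$, $b$, a point $\xi\in\mathcal X$ and signs $\sigma\in\{-1,1\}^M$.
It outputs the pair $(V,T)$ and leads to the state $S'_m=S_m+ab_m\sigma_m\xi$.
There are at most $N\cdot4^M\cdot5^N\cdot2^M\ls80^N$ steps from each state.
Let $\mathcal N_i$ be the set of output sequences of all runs of $i$ steps that start at $S=0$.

\emph{The run associated with $F$.}
Consider the potential
$$\Psi(S)=\sum_{m\ls M}\big(u(S_m)-\langle f_m,S_m\rangle\big).$$
It is non-negative because $f_m\in B$, and $\Psi(0)=Mw$.
At step $j$ we take $a=a_j$ and $b=b^j$, and we choose $\sigma$ so as to maximize the $T$-norm of
$$y=\sum_{m\ls M}\sigma_mb_m(f_m-z_m).$$
Let $\lambda_j$ be this maximum.
The inclusion in \eqref{eq:tree} follows, because the vectors $(\sigma_mb_m)_m$ are the vertices of $Q(b)$.
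By \eqref{eq:net} we can choose $\xi\in\mathcal X$ with $\langle\xi,y\rangle\gr\lambda_j/4$.

Convexity gives $u(s-v)\gr u(s)-\langle\nabla u(s),v\rangle$, which can be rewritten as
$$u(s+v)-u(s)\ls\langle\nabla u(s),v\rangle+\big(u(s+v)+u(s-v)-2u(s)\big).$$
Apply this with $s=S_m$ and $v=ab_m\sigma_m\xi$, and sum over $m$. Since $\xi\in K$,
$$\Psi(S')-\Psi(S)\ls\Delta(\xi)-a\langle\xi,y\rangle\ls4a_j^2Mw-\tfrac14a_j\lambda_j.$$
Summing over $j$ and using $\Psi\gr0$ gives the inequality in \eqref{eq:tree}.
\end{proof}

\subsection{Orthonormal systems in the kernel}

The next lemma is a version of Gordon's escape theorem for several orthogonal vectors.
What matters is that the exponent is proportional to their number.
In the Gaussian case set
$$\kappa=\eps\sqrt n/16,\qquad\eta=\eps^2/256,$$
and let $\Omega_{\mathrm{op}}$ be the sure event.
In the log-concave case set
$$\kappa=\delta\sqrt n,\qquad\delta=(C_1\gamma)^{-2/\eps},\qquad\eta=1,\qquad\Omega_{\mathrm{op}}=\{\|A\|\ls C_0\sqrt N\},$$
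where $C_1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:escape}
Let $(V_l,T_l)$, $l\ls d$, be fixed admissible pairs, not necessarily distinct.
Let $\mathcal E$ be the event that $\Ker A$ contains orthonormal vectors $x_1,\dots,x_d$ with $x_l\in V_l+\kappa T_l$.
Then $\Prob(\mathcal E\cap\Omega_{\mathrm{op}})\ls\exp(-\eta nd)$.
\end{lemma}

\begin{proof}
Put $D_l=S^{N-1}\cap(V_l+\kappa T_l)$. We may assume that these sets are non-empty. Projecting onto $V_l$ and $V_l^\perp$ gives
\begin{equation}\label{eq:Dl}
D_l\subset(B_2^N\cap V_l)+\kappa\Proj_{V_l^\perp}T_l.
\end{equation}

\emph{The Gaussian case.}
By \eqref{eq:Dl}, $w(D_l)\ls\sqrt M+\kappa\ls\sqrt n-3\eps\sqrt n/16$.
Put $t=\eps\sqrt n/8$, and say that an index $l$ is good for a matrix $A'$ if $\min_{x\in D_l}\|A'x\|_2\gr t$.
Since $\eps\sqrt n/16\gr3$, Theorem~\ref{thm:gaussfacts}(a) shows that each index is good with probability at least $1-e^{-2}>3/4$.
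By Markov's inequality, the set $\mathcal G$ of matrices with at least $d/2$ good indices has Gaussian measure at least $1/2$.
If $A\in\mathcal E$ and $A'\in\mathcal G$, then
$$\|A-A'\|_{\HS}^2\gr\sum_{l\ls d}\|(A-A')x_l\|_2^2=\sum_{l\ls d}\|A'x_l\|_2^2\gr dt^2/2.$$
Theorem~\ref{thm:gaussfacts}(d) gives $\Prob(\mathcal E)\ls\exp(-dt^2/4)=\exp(-\eta nd)$.

\emph{The log-concave case.}
By \eqref{eq:Dl}, the volumetric bound and Sudakov's inequality, $D_l$ is covered by $(3/\delta)^Me^{Cn}$ sets of diameter at most $4\delta$.
Let $\mathcal U$ be the set of $N\times d$ matrices with orthonormal columns $x_l\in D_l$.
Pick one element of $\mathcal U$ in each product of covering sets that meets $\mathcal U$.
This gives a $4\delta\sqrt d$-net of $\mathcal U$ in the Hilbert--Schmidt norm, with at most $((3/\delta)^Me^{Cn})^d$ elements.
On $\mathcal E\cap\Omega_{\mathrm{op}}$, some element $U$ of the net satisfies $\|AU\|_{\HS}\ls4C_0\delta\sqrt\gamma\sqrt{nd}$.

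The entries of $A$ form an isotropic log-concave vector in $\R^{nN}$.
Since $U$ has orthonormal columns, $AU$ is an isotropic log-concave vector in $\R^{nd}$.
Theorem~\ref{thm:lcfacts}(b) and a union bound give
$$\Prob(\mathcal E\cap\Omega_{\mathrm{op}})\ls\big((3/\delta)^Me^{Cn}(C\delta\sqrt\gamma)^n\big)^d\ls\big(C\sqrt\gamma\,\delta^{\eps/2}\big)^{nd}\ls e^{-nd},$$
provided that $C_1$ is large enough.
\end{proof}

\subsection{Definition of the event}

Put $p=\lceil13\gamma/\eta\rceil$. Let $\Omega$ be the event that the following two conditions hold.
\begin{itemize}
\item[($\Omega$1)] $\rad(B\cap\Ker A)\ls w/\kappa$.
\item[($\Omega$2)] For every $i\gr1$, every $((V_j,T_j))_{j\ls i}\in\mathcal N_i$ and every $I\subset[i]$ with $|I|\gr i/2$, there is no orthonormal system $(x_{j,l})_{j\in I,\,l\ls p}$ in $\Ker A$ with $x_{j,l}\in V_j+\kappa T_j$.
\end{itemize}

\begin{proposition}\label{prop:omega}
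$\Prob(\Omega_{\mathrm{op}}\setminus\Omega)\ls3\exp(-\eta n)$.
\end{proposition}

\begin{proof}
If ($\Omega$1) fails, then $\Ker A$ contains a unit vector of $(\kappa/w)B$.
By Lemma~\ref{lem:escape}, applied to the single pair $(\{0\},B/w)$, this happens on $\Omega_{\mathrm{op}}$ with probability at most $e^{-\eta n}$.
The same lemma, with $d=p|I|$, bounds the probability that ($\Omega$2) fails on $\Omega_{\mathrm{op}}$ by
$$\sum_{i\gr1}80^{Ni}2^i\exp(-\eta npi/2)\ls\sum_{i\gr1}e^{-Ni}\ls2e^{-\eta n}.\qedhere$$
\end{proof}

\section{Deterministic estimates on \texorpdfstring{$\Omega$}{Omega}}

\subsection{The Hilbert--Schmidt estimate}

We now compare the two conclusions of Section~3.
Lemma~\ref{lem:tree} says that the errors $\lambda_j$ are small on average, while ($\Omega$2) forces half of them to dominate the corresponding singular values.

\begin{proposition}\label{prop:HS}
On $\Omega$, every matrix $F$ with columns $f_1,\dots,f_M\in B$ satisfies
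$$\big\|F|_{\Ker AF}\big\|_{\HS}\ls137\,p\sqrt M\,w/\kappa.$$
\end{proposition}

\begin{proof}
Let $s_1\gr\dots\gr s_q>0$ be the non-zero singular values of $F|_{\Ker AF}$.
There are orthonormal vectors $v_l\in\Ker AF$ and orthonormal vectors $x_l\in\Ker A$ with $Fv_l=s_lx_l$.
Since $\|v_1\|_1\ls\sqrt M$, we have $Fv_1\in\sqrt MB\cap\Ker A$, and ($\Omega$1) gives $s_1\ls\sqrt Mw/\kappa$.
Put $r=\lfloor q/p\rfloor$ and $\tau_j=s_{jp}$ for $j\ls r$. Then
\begin{equation}\label{eq:blocks}
\sum_{l\ls q}s_l^2\ls ps_1^2+p\|\tau\|_2^2.
\end{equation}
It remains to bound $\|\tau\|_2$, and we may assume that $r\gr1$.

Let $I_j=\{(j-1)p+1,\dots,jp\}$ and define
$$b^j_m=1+\Big\lfloor\Big(\frac Mp\sum_{l\in I_j}v_l(m)^2\Big)^{1/2}\Big\rfloor,\qquad a_j=\frac1N\Big\lceil\frac{N\tau_j}{\|\tau\|_2}\Big\rceil.$$
Then $\|b^j\|_2\ls2\sqrt M$, so $b^j\in\mathcal Q$, and $\sqrt{M/p}\,v_l\in Q(b^j)$ for $l\in I_j$.
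Also $\|a\|_2\ls1+\sqrt r/N\ls2$.
Apply Lemma~\ref{lem:tree} to these data. Since $s_l\gr\tau_j$ for $l\in I_j$, we obtain
$$x_l\in V_j+\frac{\lambda_j\sqrt{p/M}}{\tau_j}\,T_j\quad(l\in I_j),\qquad\sum_{j\ls r}a_j\lambda_j\ls68Mw.$$

Let $J$ be the set of indices $j\ls r$ with $\lambda_j>\kappa\tau_j\sqrt{M/p}$.
If $j\notin J$, then the $p$ vectors $x_l$, $l\in I_j$, belong to $V_j+\kappa T_j$.
Hence ($\Omega$2) gives $|J\cap[i]|\gr i/2$ for every $i\ls r$.
As $(\tau_j)$ is non-increasing, summation by parts yields $\sum_{j\in J}\tau_j^2\gr\frac12\|\tau\|_2^2$. Therefore
$$68Mw\gr\sum_{j\in J}\frac{\tau_j}{\|\tau\|_2}\,\lambda_j\gr\frac\kappa2\sqrt{M/p}\,\|\tau\|_2.$$
So $\|\tau\|_2\ls136\sqrt{Mp}\,w/\kappa$, and the claim follows from \eqref{eq:blocks}.
\end{proof}

\subsection{From finite samples to all subspaces}

The passage from a measure to $M$ of its points uses the volume sampling identity, as in \cite{DRVW06,DW18}.
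We give the proof in the form that we need.

\begin{lemma}\label{lem:volume}
Let $\nu$ be a compactly supported probability measure on $\R^N$, and suppose that the image of its support under $A$ spans a space of dimension $k<M$.
Then there is a matrix $F$ with $M$ columns, all in the support of $\nu$, such that
$$\big\|F|_{\Ker AF}\big\|_{\HS}^2\gr(M-k)\min_L\int\|x-LAx\|_2^2\,d\nu(x).$$
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_M$ be independent with law $\nu$.
For linear functionals $\psi_1,\dots,\psi_q$ with $q\ls M$, let $\Gamma(\psi_1,\dots,\psi_q)$ be the Gram determinant of the vectors $(\psi_i(f_m))_{m\ls M}\in\R^M$, $i\ls q$.
The Cauchy--Binet formula and independence give
\begin{equation}\label{eq:CB}
\Exp\,\Gamma(\psi_1,\dots,\psi_q)=\frac{M!}{(M-q)!}\det\Big(\int\psi_i\psi_{i'}\,d\nu\Big)_{i,i'\ls q}.
\end{equation}
The rows of $A$ span a $k$-dimensional subspace $H$ of $L_2(\nu)$.
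Let $\varphi_1,\dots,\varphi_k$ be combinations of the rows that form an orthonormal basis of $H$.
Put $\Gamma_0=\Gamma(\varphi_1,\dots,\varphi_k)$, with $\Gamma_0=1$ if $k=0$.
Then $\Exp\Gamma_0=M!/(M-k)!$.

The vectors $(\varphi_i(f_m))_m$ span the row space of $AF$, which is $(\Ker AF)^\perp$.
If $e_j^*$ is the $j$-th coordinate functional on $\R^N$, it follows that
$$\Gamma(\varphi_1,\dots,\varphi_k,e_j^*)=\Gamma_0\,\|\Proj_{\Ker AF}F^\top e_j\|_2^2.$$
The determinant on the right side of \eqref{eq:CB} for these $k+1$ functionals is the squared distance from $e_j^*$ to $H$ in $L_2(\nu)$.
Summing over $j\ls N$ gives
$$\Exp\Big(\Gamma_0\big\|F|_{\Ker AF}\big\|_{\HS}^2\Big)=\frac{M!}{(M-k-1)!}\min_L\int\|x-LAx\|_2^2\,d\nu(x).$$
Dividing by $\Exp\Gamma_0$, we see that some realization of $F$ has the required property.
\end{proof}

This gives Theorem~\ref{thm:main}(b), and also its Gaussian counterpart with an extra factor $\gamma$.

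\begin{proposition}\label{prop:bounded}
Theorem~{\rm\ref{thm:main}(b)} holds, and Theorem~{\rm\ref{thm:main}(a)} holds with $\Lambda=C\gamma\eps^{-7/2}$.
\end{proposition}

\begin{proof}
Under the standing assumptions $\eps n\gr4$, so $M-k\gr\eps n/4$ whenever $k\ls(1-\eps)n$.
On $\Omega$, formula \eqref{eq:minimax}, Lemma~\ref{lem:volume} and Proposition~\ref{prop:HS} give
$$\err(A,B,Y)\ls274\,p\,\eps^{-1/2}\,w/\kappa$$
for every $Y$ with $\dim Y\ls(1-\eps)n$.
Insert the values of $p$ and $\kappa$, and use Proposition~\ref{prop:omega} and Theorem~\ref{thm:lcfacts}(a).

It remains to remove the standing assumptions.
In the Gaussian case with $\eps\sqrt n<48$, the probability bound is vacuous for a suitable $C$.
In the log-concave case with $\eps n<4$, the map $L=0$ gives $\err\ls\rad(B)\ls\sqrt{\pi/2}\,w$, and $(2\gamma)^{C/\eps}\gr2^{Cn/4}\gr\sqrt{\pi n/2}$.
\end{proof}

\section{Gaussian matrices with arbitrarily many columns}

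In this section $A$ and $A'$ are independent standard Gaussian matrices of sizes $n\times N$ and $2n\times N$, and $w=w(B)$.
Let $\pi$ and $\pi'$ be the coordinate projections of $\R^n\times\R^{2n}$ onto its factors, and set
$$\overline B=\{(Ax,A'x):x\in B\}+wB_2^{3n}.$$
The next lemma applies Proposition~\ref{prop:bounded} in $\R^{3n}$, where the aspect ratio is bounded.

\begin{lemma}\label{lem:ghost}
With probability at least $1-C\exp(-c\eps^2n)$ the matrix $A$ has the following property.
With probability at least $0.99$ with respect to $A'$,
$$\err(\pi,\overline B,Y)\ls C\eps^{-7/2}w\qquad\hbox{and}\qquad\err(\pi',\overline B,Y')\ls C\eps^{-7/2}w$$
for all subspaces $Y\subset\R^n$ and $Y'\subset\R^{2n}$ with $\dim Y\ls(1-\eps)n$ and $\dim Y'\ls2(1-\eps)n$.
\end{lemma}

\begin{proof}
Let $\overline A$ be the $3n\times N$ matrix formed by $A$ and $A'$.
The function $\overline A\mapsto w(\overline A(B))$ has mean at most $\sqrt{3n}\,w$.
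Its Lipschitz constant in the Hilbert--Schmidt norm is at most $\rad(B)\ls\sqrt{\pi/2}\,w$.
Hence $w(\overline B)\ls C\sqrt n\,w$ with probability at least $1-e^{-n}$.

For a surjective linear map, the supremum of $\err$ over subspaces of a given dimension depends only on the body and on the kernel of the map.
It does not change when both are rotated together.
The law of $\overline B$ is rotation invariant, so we may replace $\Ker\pi$ by a Haar distributed subspace independent of $\overline B$, that is, by the kernel of an independent Gaussian matrix.
The same applies to $\pi'$.
Proposition~\ref{prop:bounded}, with aspect ratios $3$ and $3/2$, gives both inequalities with joint probability at least $1-C\exp(-c\eps^2n)$.
Fubini's theorem and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}(a)}]
Fix $A$ as in Lemma~\ref{lem:ghost}, a subspace $Y$ with $\dim Y\ls(1-\eps)n$, and a probability measure $\nu$ on $B\cap A^{-1}Y$.
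Let $L$ minimize $\int\|x-LAx\|_2^2\,d\nu$ and put $r(x)=x-LAx$.
The coordinates of $r$ are orthogonal in $L_2(\nu)$ to every linear function of $Ax$.
Thus, for every matrix $A'$ and every linear map $L_1:Y\to\R^{2n}$,
$$\zeta:=\int\|A'r(x)\|_2^2\,d\nu\ls\int\|A'x-L_1Ax\|_2^2\,d\nu.$$
Since $(Ax,A'x)\in\overline B$ for $x\in B$, Lemma~\ref{lem:ghost} shows that $\zeta\ls C\eps^{-7}w^2$ with probability at least $0.99$ in $A'$.

On the other hand, $\Exp\zeta=2n\int\|r\|_2^2\,d\nu$ and $\Exp\zeta^2\ls3(\Exp\zeta)^2$.
By the Paley--Zygmund inequality, $\zeta\gr\frac12\Exp\zeta$ with probability at least $1/12$.
The two events intersect, so $n\int\|r\|_2^2\,d\nu\ls C\eps^{-7}w^2$.
Now apply \eqref{eq:minimax}.
\end{proof}

Exchanging the roles of $A$ and $A'$ gives a linear form of the upper estimate in Theorem~\ref{thm:gaussfacts}(b).
We need it when $N/n$ is large.

\begin{proposition}\label{prop:upper}
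With probability at least $1-C\exp(-cn)$, for every subspace $R\subset\R^N$ with $\dim R\ls n$ there is a linear map $Q:R\to\R^n$ such that
$$\|Ax-Qz\|_2\ls C\big(w(B)\|x\|_B+\sqrt n\,\|x-z\|_2\big)\qquad\hbox{for all }x\in\R^N,\ z\in R.$$
\end{proposition}

\begin{proof}
Fix $A$ as in Lemma~\ref{lem:ghost} with $\eps=1/2$, and fix $R$.
By homogeneity it suffices to prove that $\|Ax-Qz\|_2\ls Cw$ when $x\in B$, $z\in R$ and $\|x-z\|_2\ls w/\sqrt n$.
The differences $x-z$ of such pairs belong to
$$D=\Big(\Proj_{R^\perp}B+\frac w{\sqrt n}(B_2^N\cap R)\Big)\cap\frac w{\sqrt n}B_2^N.$$
We have $w(D)\ls2w$, so Theorem~\ref{thm:gaussfacts}(b) gives $\Exp\max_{v\in D}\|A'v\|_2\ls4w$.
Hence we can fix $A'$ for which this maximum is at most $8w$ and the conclusion of Lemma~\ref{lem:ghost} holds.
For every pair $(x,z)$ as above,
$$(Ax,A'z)=(Ax,A'x)-(0,A'(x-z))\in8\overline B.$$
The second component lies in $Y'=A'(R)$, and $\dim Y'\ls n$.
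There is therefore a linear map $L':Y'\to\R^n$ with $\|Ax-L'A'z\|_2\ls Cw$ for all these pairs.
Put $Q=L'A'$.
\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:ext}}]
Let $B$ be the unit ball of $Z^*$. Then $B\supset B_2^N$ and $w(B)\ls\sqrt N\,M(Z)$.
Realize $E$ as the range of $A^\top$.
Then $E^*$ is $\R^n$ with unit ball $A(B)$, and $A$ is the restriction map $Z^*\to E^*$.
We may replace $W$ by the range of $T$.
The range $Y$ of $T^*$ has dimension at most $(1-\eps)n$.
By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:lift}, there is a map $L:Y\to Z^*$ with $ALy=y$ and $\|L\|\ls1+C\eps^{-4}\sqrt{N/n}\,M(Z)$.
Since $M(Z)\gr1$, the operator $\widetilde T=(LT^*)^*$ is the required extension.
\end{proof}

\section{Subspaces of random polytope spaces}

We write $P=A(B_1^N)$ for the random polytope; the matrix $A$ is onto almost surely.
Put $\ell_k=\sqrt{\ln(e\gamma k)}$, and let $\Lambda$ be the constant of Theorem~\ref{thm:main} in the case under consideration.

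\subsection{Localization}

A direct application of Theorem~\ref{thm:main} to $B_1^N$ gives bounds in terms of $\ln N$.
To replace $\ln N$ by $\ln(e\gamma k)$ we use two lemmas.
In the Gaussian case the first one is the theorem of Kashin, Garnaev and Gluskin \cite{Ka77,GG84}.

\begin{lemma}\label{lem:kashin}
Let $\rho_0=C\sqrt{\ln(e\gamma)/n}$ in the Gaussian case and $\rho_0=(2\gamma)^C/\sqrt n$ in the log-concave case.
With probability at least $1-C\exp(-cn)$, respectively $1-C\exp(-c\sqrt n)$, we have $\|h\|_2\ls\rho_0\|h\|_1$ for all $h\in\Ker A$.
On this event $\|Ax\|_P=\|x\|_1$ for every $x$ with at most $s:=\lfloor1/(4\rho_0^2)\rfloor$ non-zero coordinates.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=1/2$, $Y=\{0\}$ and $B=B_1^N\cap\rho_0B_2^N$.
By \eqref{eq:width}, if the constant in $\rho_0$ is large enough, then $\rad(B\cap\Ker A)<\rho_0$.
So $B_1^N\cap\Ker A$ contains no vector of Euclidean norm $\rho_0$, which proves the first claim.
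If $x$ is supported on a set $J$ with $|J|\ls s$ and $h\in\Ker A$, then $\|h_J\|_1\ls\sqrt s\rho_0\|h\|_1\ls\frac12\|h\|_1$.
Hence $\|x+h\|_1\gr\|x\|_1$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $R\subset\R^N$ be a subspace with $\dim R\ls k$, and let $\rho>0$.
There is a set $J\subset[N]$ such that, whenever $x\in B_1^N$, $z\in R$ and $\|x-z\|_2\ls\rho$,
$$x-z_J\in2B_1^N\cap(2k+1)\rho B_2^N.$$
\end{lemma}

\begin{proof}
Take an Auerbach basis $(z_i)$ of $R$ for the norm with unit ball $R\cap(B_1^N+\rho B_2^N)$.
Write $z_i=u_i+v_i$ with $\|u_i\|_1\ls1$ and $\|v_i\|_2\ls\rho$.
Put $b(j)=\sum_i|u_i(j)|$ and $J=\{j:b(j)>k\rho^2\}$.
Since $\|b\|_1\ls k$, we have $|J|\ls\rho^{-2}$ and $\|b_{J^c}\|_2\ls k\rho$.

A vector $z$ as in the statement has coefficients of modulus at most one in this basis, so $\|z_{J^c}\|_2\ls2k\rho$.
The identity $x-z_J=(x-z)+z_{J^c}$ gives the Euclidean bound.
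The identity $x-z_J=x_{J^c}+(x-z)_J$ gives $\|x-z_J\|_1\ls1+\sqrt{|J|}\,\rho\ls2$.
\end{proof}

\begin{proposition}\label{prop:local}
With probability at least $1-Cn\exp(-c\eps^2n)$ in the Gaussian case, and at least $1-C\exp(-c\sqrt n)$ in the log-concave case, the following hold for all $1\ls k\ls(1-\eps)n$.
\begin{itemize}
\item[\rm(a)] $\err(A,B_1^N,Y)\ls C\Lambda\ell_k/\sqrt n$ for every $k$-dimensional subspace $Y\subset\R^n$.
\item[\rm(b)] In the Gaussian case, for every subspace $R\subset\R^N$ with $\dim R\ls k$ there is a linear map $Q:R\to\R^n$ with
$\|Ax-Qz\|_2\ls C(\ell_k\|x\|_1+\sqrt n\,\|x-z\|_2)$ for all $x\in\R^N$ and $z\in R$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $K_k=B_1^N\cap(2k+1)(k+1)\rho_0B_2^N$. By \eqref{eq:width}, $w(K_k)\ls C\ell_k$.
We work on the event of Lemma~\ref{lem:kashin}, intersected with the events of Theorem~\ref{thm:main} for the bodies $K_k$, $k\ls n$.

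Lifting the vectors of an Auerbach basis of $(Y,\|\cdot\|_P)$ gives a lifting $L_0$ of $Y$ with $\|L_0\|\ls k$.
Let $x\in B_1^N$ with $y=Ax\in Y$.
Then $x-L_0y\in\Ker A$, so $\|x-L_0y\|_2\ls(k+1)\rho_0$.
Lemma~\ref{lem:local}, for $R=L_0Y$ and $\rho=(k+1)\rho_0$, provides a set $J$, independent of $x$, such that
$$x':=x-(L_0y)_J\in2K_k.$$
We have $Ax'=Uy$, where $Uy:=y-A(L_0y)_J$ is linear in $y$, and $\dim U(Y)\ls k$.
Let $L'$ attain $\err(A,K_k,U(Y))$ and put $Ly=(L_0y)_J+L'Uy$.
Then $x-Ly=x'-L'Ax'$, and the Euclidean norm of this vector is at most $2\Lambda w(K_k)/\sqrt n$.

(b) Put $\rho=\ell_k/\sqrt n$ and $K_k'=B_1^N\cap(2k+1)\rho B_2^N$. Again $w(K_k')\ls C\ell_k$.
We work on the events of Proposition~\ref{prop:upper} for the bodies $K_k'$, $k\ls n$.
Let $J$ be given by Lemma~\ref{lem:local} for $R$ and $\rho$.
Let $Q'$ be given by Proposition~\ref{prop:upper} for $K_k'$ and the subspace $\{z_{J^c}:z\in R\}$, and define $Qz=Az_J+Q'z_{J^c}$.

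By homogeneity we may assume that $\|x\|_1\ls1$ and $\|x-z\|_2\ls\rho$.
Then $x'=x-z_J\in2K_k'$ and $x'-z_{J^c}=x-z$.
Hence $\|Ax-Qz\|_2=\|Ax'-Q'z_{J^c}\|_2\ls C\ell_k$.
\end{proof}

\subsection{Embeddings and liftings}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:lift}}]
Since $B_1^N\supset N^{-1/2}B_2^N$, Lemma~\ref{lem:lift} and Proposition~\ref{prop:local}(a) give a lifting of $E$ with
\begin{equation}\label{eq:liftnorm}
\|L\|\ls1+C\sqrt\gamma\,\Lambda\ell_k.
\end{equation}
This is at most $(2\gamma)^{C/\eps}\sqrt{\ln(ek)}$.

For the lower bound we work on the event of Lemma~\ref{lem:kashin}.
Every lifting has norm at least one, so we may assume that $d=\lfloor\log_5k\rfloor\gr1$.
As $\gamma\gr2$, we have $d\ls n\ls\dim\Ker A$.
Let $U$ be an $N\times d$ matrix with orthonormal columns in $\Ker A$, and denote its rows by $u_j$.

Let $\Theta$ be a $1/2$-net of $S^{d-1}$ with $|\Theta|\ls5^d$, so that $B_2^d\subset2\conv\Theta$.
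Write $u_j=\sum_{\theta\in\Theta}f_\theta(j)\theta$ with $\sum_\theta|f_\theta(j)|\ls2\|u_j\|_2$. Then
$$U=\sum_{\theta\in\Theta}f_\theta\theta^\top,\qquad\sum_{\theta\in\Theta}\|f_\theta\|_1\ls2\sqrt{Nd}.$$
Let $E$ be a $k$-dimensional subspace that contains all the vectors $Af_\theta$, and let $L$ be any lifting of $E$.
The map $\Pi=I-LA$ is a projection from $A^{-1}E$ onto $\Ker A$, and $\|\Pi x\|_2\ls2\rho_0\|L\|\,\|x\|_1$.
Since $\Pi U=U$,
$$d=\operatorname{tr}(U^\top\Pi U)=\sum_{\theta\in\Theta}\langle U\theta,\Pi f_\theta\rangle\ls4\rho_0\|L\|\sqrt{Nd}.$$
Thus $\|L\|\gr\sqrt d/(4\rho_0\sqrt N)\gr(2\gamma)^{-C}\sqrt{\ln(ek)}$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:gauss}(a)}]
If $\gamma<\gamma_0$, use \eqref{eq:liftnorm} with $\Lambda=C\eps^{-4}$.
Let $\gamma\gr\gamma_0$, and work on the events of Proposition~\ref{prop:local} and Theorem~\ref{thm:polyfacts}.
Put $\rho=\ell_k/\sqrt n$.
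Proposition~\ref{prop:local}(a) gives a linear map $L:E\to\R^N$ with
$$\|x-LAx\|_2\ls C\Lambda\rho\|x\|_1,\qquad x\in A^{-1}E.$$
Let $Q$ be the map of Proposition~\ref{prop:local}(b) for $R=L(E)$, and define
$$\|y\|_*:=\|Ly\|_{[\rho]}+\ell_k^{-1}\|y-QLy\|_2,\qquad y\in E.$$
By Lemma~\ref{lem:Kfunc}, and because $\ell_2$ embeds isometrically into $L_1$, this seminorm is equivalent with an absolute constant to one induced by a linear map into $L_1$.
We compare it with $\|\cdot\|_P$.

Given $y\in E$, first choose $x$ with $Ax=y$ and $\|x\|_1=\|y\|_P$.
Then $\|Ly\|_{[\rho]}\ls C\Lambda\|y\|_P$, and $\|y-QLy\|_2=\|Ax-QLy\|_2\ls C\Lambda\ell_k\|y\|_P$.
So $\|y\|_*\ls C\Lambda\|y\|_P$.

Next choose $x$ attaining the minimum in the definition of $\|Ly\|_{[\rho]}$.
Then $\|Ax-QLy\|_2\ls C\ell_k\|Ly\|_{[\rho]}$, and hence $\|y-Ax\|_2\ls C\ell_k\|y\|_*$.
By Theorem~\ref{thm:polyfacts}(a),
$$\|y\|_P\ls\|x\|_1+\frac{C\|y-Ax\|_2}{\sqrt{\ln(e\gamma)}}\ls\frac{C\ell_k}{\sqrt{\ln(e\gamma)}}\,\|y\|_*.$$
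Therefore $c_1(E)\ls C\Lambda\ell_k/\sqrt{\ln(e\gamma)}$, which is the stated bound.
\end{proof}

\subsection{Lower bounds for the distortion}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:gauss}(b)}]
We work on the events of Theorem~\ref{thm:polyfacts} and Lemma~\ref{lem:kashin}.
Below, $T$ is a linear map into $L_1$, defined on the space under consideration, with $\|y\|_P/D\ls\|Ty\|_{L_1}\ls\|y\|_P$.

\emph{The whole space.}
We may assume that $N\ls e^n$, since otherwise $n/\ln(e\gamma)\ls C$.
Write $Ty=\langle\varphi(\cdot),y\rangle$ with an $\R^n$-valued function $\varphi$.
By Theorem~\ref{thm:polyfacts}(b),
$$N\gr\sum_{j\ls N}\|TX_j\|_{L_1}=\int\|A^\top\varphi\|_1\gr cN\int\|\varphi\|_2.$$
Hence $\Exp\|g\|_P\ls D\,\Exp\|Tg\|_{L_1}\ls D\int\|\varphi\|_2\ls CD$.
Integration in polar coordinates and Theorem~\ref{thm:polyfacts}(c) give
$$\Exp\|g\|_P\gr c\sqrt n\,(|B_2^n|/|P|)^{1/n}\gr c\sqrt{n/\ln(e\gamma)},$$
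which proves the first assertion.

\emph{Subspaces of dimension $k$.}
We may assume that $k\gr e\gamma$ and that $n$ is large, since otherwise the claim follows from $c_1(E)\gr1$.
Put $d=\lfloor\log_2k\rfloor$.
The number $s$ of Lemma~\ref{lem:kashin} then satisfies $s\gr cn/\ln(e\gamma)\gr cn/\ln n\gr d$.
Take $d$ disjoint consecutive blocks of $m=\lfloor s/d\rfloor$ columns of $A$, and let $y_i$ be the average of the $i$-th block.
By Lemma~\ref{lem:kashin},
$$\|y_i\|_P=1,\qquad\Big\|\sum_{i\ls d}\pm y_i\Big\|_P=d\quad\hbox{for all choices of signs}.$$

Each $y_i$ is Gaussian with covariance $m^{-1}I$.
Outside an event of probability at most $n^2e^{-n/2}$, we therefore have $\|y_i\|_2\ls2\sqrt{n/m}$ for all the relevant $d$ and $i$.
By Theorem~\ref{thm:polyfacts}(b) we can write $y_i=Az_i$ with
$$\|z_i\|_\infty\ls\alpha/N,\qquad\alpha:=C\sqrt{d\ln(e\gamma)}.$$
For each $j\ls N$, express the vector $(z_i(j))_{i\ls d}$ as $(\alpha/N)\sum_\sigma t_{j\sigma}\sigma$, where $(t_{j\sigma})_\sigma$ is a probability vector indexed by $\sigma\in\{-1,1\}^d$.
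The vectors $u_\sigma=(\alpha/N)\sum_jt_{j\sigma}X_j$ satisfy
$$y_i=\sum_\sigma\sigma_iu_\sigma,\qquad\sum_\sigma\|u_\sigma\|_P\ls\alpha.$$

Let $E$ be a $k$-dimensional subspace containing these $2^d$ vectors, and let $T$ be defined on $E$.
Then $\int\max_i|Ty_i|\ls\sum_\sigma\|Tu_\sigma\|_{L_1}\ls\alpha$ and $\int\sum_i|Ty_i|\ls d$.
Averaging over signs and using the Cauchy--Schwarz inequality, we get
$$\frac dD\ls\int\Big(\sum_i|Ty_i|^2\Big)^{1/2}\ls\Big(\int\max_i|Ty_i|\Big)^{1/2}\Big(\int\sum_i|Ty_i|\Big)^{1/2}\ls\sqrt{\alpha d}.$$
Thus $D\gr\sqrt{d/\alpha}\gr c(\ln k/\ln(e\gamma))^{1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:zonoid}}]
The first assertion is Theorem~\ref{thm:gauss} with $\gamma=n$.
By Lemma~\ref{lem:kashin}, the space $X_{N,n}$ contains $\ell_1^s$ isometrically, where $s=\lfloor cn/\ln(en)\rfloor$.
By Talagrand's theorem \cite{Ta90}, every $k$-dimensional subspace of $L_1$ is $2$-isomorphic to a subspace of $\ell_1^s$ as soon as $s\gr Ck\ln(ek)$.
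This condition holds for $1\ls k\ls cn/\ln^2n$, after decreasing $c$.
\end{proof}

\footnotesize
\bigskip

\noindent{\bf Keywords:} random polytopes; Gluskin spaces; subspaces of $L_1$; zonoids; low $M^*$-estimate; extension of operators; log-concave measures.

\smallskip

\noindent{\bf 2020 MSC:} Primary 46B06; Secondary 46B07, 46B09, 52A21, 52A23, 60D05.

\end{document}
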